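# A Short Proof of the Loss Bound for Reducing Label Ranking to Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LR2MC method of Brinker and Hüllermeier ranks $m$ labels by aggregating the predictions of one classifier for each subset of $k$ labels. Their main theorem bounds its 0/1-loss by $\frac{2m(m-1)}{k(k-1)}\varepsilon$, where $\varepsilon$ is the average error of the classifiers. We prove this theorem with a single union bound, applied to a random example and a random label subset. The same line of inequalities improves their bound for Kendall's tau to $2\varepsilon$, independently of $m$ and $k$.

**Keywords:** Label ranking · Multiclass classification · Learning reductions · Output codes

## 1 Introduction

Label ranking is the preference learning task of predicting, for a given instance, a total order on a fixed set of labels. A common strategy is to split this task into standard learning problems. One then needs to know how errors on these problems affect the final ranking.

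Existing reductions differ in the subproblems they use. These include binary classification of label pairs [7], regression onto an embedding of the rankings [9], and multiclass classification of the orders on label subsets [3]. For the last of these, called LR2MC, Brinker and Hüllermeier bound the ranking loss in terms of the average classification error. Their proof, the only published one we know of, adapts the analysis of output codes [4] by Allwein, Schapire, and Singer [1]. Related bounds for output codes appear in [5,6,8].

This paper gives a shorter proof, with the same constant and no additional assumptions. The idea is to test the aggregated ranking on a random subproblem. By the union bound, it fails this test with probability at most twice the classification error. An incorrect ranking, on the other hand, fails whenever the subproblem contains two labels that it has put in the wrong order.

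Sections 2 and 3 fix the notation and describe the reduction. Section 4 contains the proof, its consequences, and a comparison with earlier arguments. Section 5 concludes.

## 2 Label Ranking

Let $\mathcal X$ be an instance space and $\mathcal L$ a set of $m$ labels. For $L\subseteq\mathcal L$, write $L^*$ for the set of rankings (strict total orders) of $L$, and $\pi^{(L)}$ for the order that $\pi\in\mathcal L^*$ induces on $L$. The data are examples $(x_1,\pi_1),\dots,(x_n,\pi_n)\in\mathcal X\times\mathcal L^*$.

We use two losses. The 0/1-loss $\ell_{01}(\pi,\sigma)$ is $1$ if $\pi\ne\sigma$ and $0$ otherwise. The Kendall loss $\frac{1-\tau(\pi,\sigma)}{2}$ is the fraction of label pairs that $\pi$ and $\sigma$ order differently.

## 3 Reduction to Multiclass Classification

### 3.1 Decomposition

Fix $2\le k\le m$. LR2MC has a classifier $f_L:\mathcal X\to L^*$ for every $k$-element subset $L\subseteq\mathcal L$. The *average classification error* $\varepsilon$ is the fraction of pairs $(i,L)$ for which $f_L(x_i)\ne\pi_i^{(L)}$. We assume nothing about how the classifiers were obtained.

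### 3.2 Aggregation

The prediction $f(x)$ is a ranking that contradicts as few classifiers as possible. Equivalently, with $L$ a uniformly random $k$-subset,

$$
f(x)\in\operatorname*{argmin}_{\sigma\in\mathcal L^*}\ \mathbf P_L\big(\sigma^{(L)}\ne f_L(x)\big). \tag{1}
$$

Any minimizer may be chosen.

## 4 Theoretical Analysis

### 4.1 The Loss Bound

The following is Theorem 1 of [3].

**Theorem 1 (Training loss bound).** *For all $2\le k\le m$, all data, and all classifiers $f_L$,*

$$
\frac1n\sum_{i=1}^n\ell_{01}(\pi_i,f(x_i))\le\frac{2m(m-1)}{k(k-1)}\,\varepsilon .
$$

*Proof.* Draw one of the $n$ examples $(x,\pi)$ and a $k$-subset $L$, uniformly and independently, and put $\hat\pi=f(x)$. If $\hat\pi\ne\pi$, the two rankings order some two labels differently, and $L$ contains both with probability $p=\frac km\cdot\frac{k-1}{m-1}$. Hence

$$
p\,\mathbf P(\hat\pi\ne\pi)\ \le\ \mathbf P\big(\hat\pi^{(L)}\ne\pi^{(L)}\big)\ \le\ \mathbf P\big(\hat\pi^{(L)}\ne f_L(x)\big)+\mathbf P\big(\pi^{(L)}\ne f_L(x)\big)\ \le\ 2\varepsilon , \tag{2}
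$$

because the second summand equals $\varepsilon$ and, by (1), the first is no larger. Divide by $p$. ∎

### 4.2 Consequences

We now recover both corollaries of [3], the second in a stronger form. Let $D=p\binom mk=\binom{m-2}{k-2}$ be the number of $k$-subsets containing a given pair of labels.

**Corollary 1 (Error correction).** *If fewer than $D/2$ classifiers err on an example $(x,\pi)$, then $f(x)=\pi$.*

*Proof.* Apply Theorem 1 to this example alone. Then $\varepsilon<p/2$, so its 0/1-loss is less than $1$. ∎

**Corollary 2 (Bound for Kendall's tau).** *In the setting of Theorem 1,*

$$
\frac1n\sum_{i=1}^n\frac{1-\tau(\pi_i,f(x_i))}{2}\le 2\varepsilon .
$$

*Proof.* After drawing $L$, draw a uniform pair of distinct labels from $L$. This pair is uniform among all pairs in $\mathcal L$ and independent of the example. The left-hand side is therefore the probability that $\hat\pi$ and $\pi$ order it differently. That event implies $\hat\pi^{(L)}\ne\pi^{(L)}$, which has probability at most $2\varepsilon$ by (2). ∎

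The corresponding bound in [3] is $2\varepsilon/p$. For $m=7$ and $k=3$, for instance, Corollary 2 replaces $14\varepsilon$ by $2\varepsilon$. For $k=2$, the corollary is the usual triangle inequality bound for minimum feedback arc sets. A related factor of 2 is known for regret in bipartite ranking [2].

For the 0/1-loss, the chain (2) loses nothing beyond rounding.

**Proposition 1 (Tightness).** *For all $2\le k\le m$ and every example $(x,\pi)$, there are predictions $f_L(x)$, exactly $\lceil D/2\rceil$ of them wrong, for which (1) has a minimizer other than $\pi$.*

*Proof.* Obtain $\sigma$ by exchanging two labels that are adjacent in $\pi$. Then $\sigma^{(L)}\ne\pi^{(L)}$ for exactly the $D$ subsets containing both labels. Predict $\sigma^{(L)}$ on $\lceil D/2\rceil$ of these subsets, and $\pi^{(L)}$ on every other $k$-subset. Now $\pi$ contradicts $\lceil D/2\rceil$ classifiers and $\sigma$ contradicts $\lfloor D/2\rfloor$, so $\pi$ is not the unique minimizer. ∎

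Thus the number of errors tolerated in Corollary 1 is optimal, and Theorem 1 can hold with equality whenever $D$ is even.

### 4.3 Discussion

Both ingredients of the proof have earlier sources. The use of a wrongly ordered pair as a witness is taken from [3]. Comparing the decoded output and the truth through the classifiers' predictions is the classical principle of minimum-distance decoding, which underlies the bounds in [1,6,8]. Hamming decoding has also been analyzed by elementary probability in [5]. Our contribution is a more direct way of combining these ingredients.

The proof in [3] first determines how many classifier errors a single ranking error requires. It isolates the subsets on which the two rankings disagree, restricts the optimality inequality to them, symmetrizes the resulting sum, and bounds the number of such subsets from below. A case distinction turns this threshold into a loss bound, which is then summed over the data and simplified by a binomial identity.

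One can shorten that proof by arguing as is usual for codes, with the triangle inequality in place of the restriction and symmetrization. Four steps then remain: counting to bound the minimum distance, deriving the half-distance threshold, passing from the threshold to the average loss by Markov's inequality, and evaluating a ratio of binomial coefficients.

In (2), the comparison is made on average from the start. This has three effects:

- No threshold is derived, so none has to be converted into an average. Error correction becomes a consequence of the theorem.
- No subsets are counted. The constant comes directly from the probability of drawing two given labels.
- The intermediate inequality $\mathbf P(\hat\pi^{(L)}\ne\pi^{(L)})\le2\varepsilon$ records how far the prediction is from the truth. A threshold discards this information, which is what Corollary 2 needs.

## 5 Conclusion and Future Research

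The loss bound for LR2MC follows from one union bound on a random subproblem. The proof also covers the incomplete and mixed decompositions proposed as future work in [3]. Let $L$ have any distribution on label subsets, used both in (1) and in the definition of $\varepsilon$. If every pair of labels lies in $L$ with probability at least $p>0$, then (2) holds unchanged and bounds the 0/1-loss by $2\varepsilon/p$.

The only property of the aggregation used in (2) is that, on average, the predicted rankings fit the classifiers' outputs at least as well as the true rankings do. It would be useful to know which cheaper aggregation rules have this property, at least up to a small factor.

## References

1. Allwein, E.L., Schapire, R.E., Singer, Y.: Reducing multiclass to binary: a unifying approach for margin classifiers. J. Mach. Learn. Res. **1**, 113–141 (2000)
2. Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J., Sorkin, G.B.: Robust reductions from ranking to classification. Mach. Learn. **72**(1–2), 139–153 (2008)
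3. Brinker, K., Hüllermeier, E.: A reduction of label ranking to multiclass classification. In: ECML PKDD 2019. LNAI, vol. 11908, pp. 204–219. Springer (2020)
4. Dietterich, T.G., Bakiri, G.: Solving multiclass learning problems via error-correcting output codes. J. Artif. Intell. Res. **2**, 263–286 (1995)
5. Fakcharoenphol, J., Kijsirikul, B.: Constructing multiclass learners from binary learners: a simple black-box analysis of the generalization errors. In: ALT 2005. Springer (2005). https://doi.org/10.1007/11564089_12
6. Guruswami, V., Sahai, A.: Multiclass learning, boosting, and error-correcting codes. In: COLT 1999, pp. 145–155 (1999)
7. Hüllermeier, E., Fürnkranz, J., Cheng, W., Brinker, K.: Label ranking by learning pairwise preferences. Artif. Intell. **172**(16–17), 1897–1916 (2008)
8. Klautau, A., Jevtić, N., Orlitsky, A.: On nearest-neighbor error-correcting output codes with application to all-pairs multiclass support vector machines. J. Mach. Learn. Res. **4**, 1–15 (2003)
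9. Korba, A., Garcia, A., d'Alché-Buc, F.: A structured prediction approach for label ranking. In: Advances in Neural Information Processing Systems 31 (2018)
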